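# The Length of Regularized Solution Paths in Bilevel Programming with Non-Unique Lower Level Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex lower level problem becomes uniquely solvable if the term $\alpha\|x\|^2$ is added to its objective. We ask how fast the length of the resulting solution path can grow as $\alpha\searrow0$. The problem is fixed, has $C^2$ data and compact feasible sets, satisfies Slater's condition, and depends on one upper level variable in a compact interval. Under the constant rank constraint qualification the length is shown to be $O(\alpha^{-1/2})$, and this exponent is optimal for $C^2$ data. Without that qualification, the exponent in the elementary bound $O(\alpha^{-1})$ is optimal. For every finite $k\ge2$ and every $\varepsilon\in(0,1)$ we construct one problem with $C^k$ data in which, for all small $\alpha$, every selection of $\alpha$-optimal solutions has length at least $c\alpha^{-1+\varepsilon}$. Its numbers of variables and constraints depend on $k$ and $\varepsilon$, but not on $\alpha$. Hence no other regularization of the same accuracy avoids this growth.

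**Keywords:** bilevel programming, parametric optimization, Tikhonov regularization, constant rank constraint qualification, lower bounds

## 1. Introduction

In a bilevel programming problem a function $F(x,y)$ is to be minimized over $y\in Y$, while $x$ is taken from the solution set $\Psi(y)$ of the lower level problem

$$\min_x\{f(x,y):\ g_i(x,y)\le0,\ i=1,\dots,p\}.\tag{1}$$

We assume that $F,f,g_i\in C^2(\mathbb R^n\times\mathbb R,\mathbb R)$ and $Y=[0,1]$. If there are several upper level variables, our upper bounds apply on each line segment in $Y$.

For convex problems (1) in which $\Psi(y)$ need not be a singleton, Dempe [4] uses the regularized problem

$$\min_x\{f(x,y)+\alpha\|x\|^2:\ g_i(x,y)\le0,\ i=1,\dots,p\}\tag{2}$$

with the unique solution $x_\alpha(y)$, $\alpha>0$ (see also [5, 11]). A bundle algorithm is applied to

$$G_\alpha(y)=F(x_\alpha(y),y)$$

while $\alpha$ is decreased. Under Slater's condition and the constant rank constraint qualification (CR), the function $x_\alpha(\cdot)$ is locally Lipschitz continuous [13]. The growth of its Lipschitz constant for $\alpha\searrow0$ is identified in [4] as an obstacle for the algorithm, but it is not quantified there.

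The Lipschitz constant alone is a crude measure of this obstacle. In [4, Example 2.2] it is of order $1/\alpha$ because of one steep piece on a short interval. We therefore investigate the *length*

$$\ell(x_\alpha)=\sup\Big\{\sum_j\|x_\alpha(y_{j+1})-x_\alpha(y_j)\|:\ 0=y_0<y_1<\dots<y_N=1\Big\}.$$

It controls both the mean slope of $G_\alpha$ and the number of its deep valleys.

Much is known for a fixed strongly convex problem. Without (CR) the solution can fail to be Lipschitz continuous [14], but it is directionally differentiable [16] and Hölder continuous; see the survey [12]. Differentiability almost everywhere of such minimizers is treated in [15]. Stronger regularity conditions, when required at all parameter values, cannot always be reached by small perturbations [9]. For parametric quadratic programs, the solution path can have exponentially many pieces [6], and the Lipschitz constant is hard to approximate [10]. These two lower bounds concern problems of growing size. We are not aware of earlier sharp estimates of $\ell(x_\alpha)$ for a fixed problem and $\alpha\searrow0$.

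We determine the worst-case exponent for convex lower level problems with compact feasible sets satisfying Slater's condition. A routine argument gives $\ell(x_\alpha)=O(\alpha^{-1})$ (Section 2). In Section 3 we show that (CR) improves this to $O(\alpha^{-1/2})$, and that this exponent is optimal for $C^2$ data.

The main result is the construction in Section 4. Without (CR), the length can be at least $c\alpha^{-1+\varepsilon}$, for data of any prescribed finite smoothness $C^k$ and in a dimension depending on $k$ and $\varepsilon$. This happens although the lower level objective is strongly convex for all parameter values but one. The bound holds for every selection of approximate solutions, so it is not a defect of the particular regularization (2). In Section 5 we draw the consequences for $G_\alpha$ and show that the forced oscillations of the example cannot be obtained with $C^\infty$ data.

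## 2. Basic estimates for the regularized solution

Let $\Psi_\alpha(y)$ and $\varphi_\alpha(y)$ be the solution set and the optimal value of (2), and put $\varphi=\varphi_0$. Write $I(x,y)=\{i:g_i(x,y)=0\}$ and $L(x,y,\lambda)=f(x,y)+\lambda^Tg(x,y)$. The following assumptions are those of [4].

**(C)** For $y\in Y$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex, and the feasible set of (1) is nonempty and compact.

**(MF)** For $y\in Y$, the system $g(x,y)<0$ has a solution $x$.

**(CR)** If $\alpha\ge0$, $y^0\in Y$ and $x^0\in\Psi_\alpha(y^0)$, then every subfamily of $\{\nabla_xg_i(x,y):i\in I(x^0,y^0)\}$ has constant rank on some open neighborhood $V$ of $(x^0,y^0)$.

Assume (C) and (MF). Given $y^0\in Y$, take a Slater point and a sphere which strictly encloses the feasible set. For $y$ near $y^0$, the point remains strictly feasible and the sphere remains infeasible. By convexity, the feasible set stays inside the sphere. Since $Y$ is compact, all feasible sets lie in one ball $\mathcal B=\{x:\|x\|\le R\}$. Moreover, there is $\sigma>0$ such that each of them contains a point $\bar x$ with $g_i(\bar x,y)\le-\sigma$ for all $i$.

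Every Lagrange multiplier $\lambda$ of (2) satisfies $\varphi_\alpha(y)\le f(\bar x,y)+\alpha\|\bar x\|^2-\sigma\|\lambda\|_1$. Thus $\|\lambda\|_1\le\rho$ with $\rho$ independent of $y\in Y$ and $\alpha\in[0,1]$. For $\alpha\in(0,1]$, strong convexity gives

$$L(x,y,\lambda)+\alpha\|x\|^2\ge\varphi_\alpha(y)+\alpha\|x-x_\alpha(y)\|^2\qquad\forall x\in\mathbb R^n,\tag{3}$$

and consequently

$$\Phi_\alpha(x,y):=f(x,y)+\alpha\|x\|^2+\rho\max\{0,g_1(x,y),\dots,g_p(x,y)\}\ge\varphi_\alpha(y)+\alpha\|x-x_\alpha(y)\|^2.\tag{4}$$

In the same way $\Phi_0(x,y)\ge\varphi(y)$. Hence $\varphi_\alpha(y)=\min_{x\in\mathcal B}\Phi_\alpha(x,y)$. This function is continuous in $(\alpha,y)$, and Lipschitz continuous in $y$ uniformly for $\alpha\in[0,1]$. In particular, the set

$$Z=\{(x,y):\ y\in Y,\ x\in\Psi_\alpha(y)\text{ for some }\alpha\in[0,1]\}$$

is compact.

The next estimate follows by the usual comparison of two quadratic growth inequalities. It is the benchmark for our results.

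**Proposition 2.1.** *Under (C) and (MF), $x_\alpha(\cdot)$ is continuous, and there is $C$ with $\ell(x_\alpha)\le C/\alpha$ for all $\alpha\in(0,1]$.*

**Proof:** Let $K$ bound $|\nabla_yL|$, $|\nabla^2_{yy}L|$ and $\|\nabla^2_{xy}L\|$ for $x\in\mathcal B$, $y\in Y$, $\|\lambda\|_1\le\rho$. Choose multipliers $\lambda(y)$ of (2). Put $q(y)=\nabla_yL(x_\alpha(y),y,\lambda(y))$ and $\Delta=\|x_\alpha(z)-x_\alpha(y)\|$. Taylor's formula and (3) yield

$$\varphi_\alpha(z)\ge L(x_\alpha(z),z,\lambda(y))+\alpha\|x_\alpha(z)\|^2\ge\varphi_\alpha(y)+\alpha\Delta^2+q(y)(z-y)-K|z-y|\Delta-\tfrac K2(z-y)^2.$$

Add the same inequality with $y$ and $z$ interchanged, and use $2K|z-y|\Delta\le\alpha\Delta^2+K^2(z-y)^2/\alpha$. For $z>y$ we obtain

$$\alpha\Delta^2/(z-y)\le q(z)-q(y)+(K+K^2/\alpha)(z-y).$$

This implies continuity. Over a partition of $Y$, the right-hand sides sum to at most $3K+K^2/\alpha$. The Cauchy–Schwarz inequality completes the proof. □

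For lower bounds we use a quantity which does not refer to any regularization. For $\beta>0$, let

$$S_\beta(y)=\{x:\ f(x,y)\le\varphi(y)+\beta,\ \ g_i(x,y)\le\beta,\ i=1,\dots,p\}$$

be the set of $\beta$-optimal solutions of (1).

**Definition 2.2.** The *oscillation number* $N(\beta)$ is the supremum of all $N$ for which there are points $y_1<\dots<y_N$ in $Y$ and alternating signs $\sigma_1,\dots,\sigma_N$ with

$$\sigma_jx_1\ge1/2\qquad\forall x\in S_\beta(y_j),\quad j=1,\dots,N.$$

Every map with $x(y)\in S_\beta(y)$ for all $y$ has length at least $N(\beta)-1$. Since $f(x_\alpha(y),y)\le\varphi(y)+R^2\alpha$, we have in particular

$$\ell(x_\alpha)\ge N(R^2\alpha)-1.\tag{5}$$

## 3. The length under the constant rank condition

**Theorem 3.1.** *Let (C), (MF) and (CR) be satisfied. Then there is $C$ such that, for all $\alpha\in(0,1]$,*

$$\int_0^1\|x_\alpha'(y)\|^2\,dy\le\frac C\alpha,\qquad\ell(x_\alpha)\le\sqrt{C/\alpha}.$$

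If the active gradients are linearly independent, a solution can be moved with bounded speed so that all active constraints remain active to first order. Under (CR) this can fail. The next lemma shows that the defects are summable over $y$, independently of $\alpha$. The use of the rank theorem in connection with (CR) goes back to Janin [8].

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, there are a constant $C_0$ and a function $w:Y\to[0,\infty)$ with $\sum_{y\in Y}w(y)<\infty$ having the following property. For each $(x,y)\in Z$ there is $d\in\mathbb R^n$ with $\|d\|\le C_0$ and*

$$|\nabla_xg_i(x,y)d+\nabla_yg_i(x,y)|\le w(y)\qquad\forall i\in I(x,y).$$

**Proof:** Fix $(x^0,y^0)\in Z$ and put $I^0=I(x^0,y^0)$. Let $J\subseteq I^0$ index linearly independent gradients $\nabla_xg_i(x^0,y^0)$, and complete them to a basis by the rows of a matrix $P$. Then

$$\Theta_J(x,y)=(g_J(x,y),Px,y)$$

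is a $C^2$-diffeomorphism of a neighborhood $V_J\subseteq V$ of $(x^0,y^0)$ onto an open box with center $(0,Px^0,y^0)$.

Suppose that $i\in I^0$ and that $\nabla_xg_i$ lies in the span of the gradients indexed by $J$ at $(x^0,y^0)$. By (CR) this remains true on $V_J$. Hence $g_i\circ\Theta_J^{-1}$ does not depend on the middle group of variables, that is,

$$g_i(x,y)=\psi_{J,i}(g_J(x,y),y)\quad\text{on }V_J$$

with a $C^2$ function $\psi_{J,i}$. Put $\gamma_{J,i}(y)=\psi_{J,i}(0,y)$. Choose a compact box $U=U_x\times U_y$ around $(x^0,y^0)$ which lies in all the sets $V_J$ and on which $g_i<0$ for $i\notin I^0$.

Now let $(x,y)\in Z\cap U$. Choose $J\subseteq I(x,y)\subseteq I^0$ indexing a basis of the span of the active gradients at $(x,y)$. By (CR), the function $\gamma_{J,i}$ is defined for each $i\in I(x,y)$. Let $d$ be the least norm solution of $\nabla_xg_J(x,y)d=-\nabla_yg_J(x,y)$, with $d=0$ if $J=\emptyset$. It is uniformly bounded, because $\nabla_xg_J$ has full row rank on the compact set $U$. As $g_J(x,y)=0$, the chain rule gives

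$$\gamma_{J,i}(y)=0,\qquad\nabla_xg_i(x,y)d+\nabla_yg_i(x,y)=\gamma_{J,i}'(y)\qquad\forall i\in I(x,y).$$

Cover $Z$ by finitely many boxes $U$. This produces finitely many $C^2$ functions $\gamma$, each on a compact interval $U_y$. Let $w(y)$ be the sum of $|\gamma'(y)|$ over those functions which are defined and vanish at $y$.

It remains to prove summability. If $y_1<\dots<y_r$ are zeros of $\gamma$, Rolle's theorem gives $|\gamma'(y_j)|\le(y_{j+1}-y_j)\max|\gamma''|$ for $j<r$. Therefore

$$\sum_{j=1}^r|\gamma'(y_j)|\le|U_y|\max|\gamma''|+\max|\gamma'|,$$

and the right-hand side does not depend on the chosen zeros. □

**Proof of Theorem 3.1:** The function $W(y)=\sum_{z\in Y}w(z)|y-z|$ is convex and Lipschitz continuous. Separating the term $z=y$ shows that for each $y\in Y$ there is a number $a$ with

$$W(y+t)\ge W(y)+at+w(y)|t|\qquad\forall t.\tag{6}$$

Fix $\alpha\in(0,1]$ and $y\in(0,1)$. Put $x=x_\alpha(y)$ and take $d$ from Lemma 3.2. For sufficiently small $|t|$, the inactive constraints stay negative at $(x+td,y+t)$. Inequality (4) and Taylor's formula then give

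$$\varphi_\alpha(y+t)+\alpha\|x+td-x_\alpha(y+t)\|^2\le\Phi_\alpha(x+td,y+t)\le\varphi_\alpha(y)+bt+\rho w(y)|t|+C_1t^2.$$

The number $b$ and the admissible range of $t$ depend on $\alpha$ and $y$, but $C_1$ does not. Define

$$u(y)=\varphi_\alpha(y)-\rho W(y)-(C_1+C_0^2)y^2.$$

Using (6) and $\|x+td-x_\alpha(y+t)\|^2\ge\frac12\|x-x_\alpha(y+t)\|^2-C_0^2t^2$, we find a number $b'$ such that

$$u(y+t)\le u(y)+b't-\frac\alpha2\|x_\alpha(y+t)-x_\alpha(y)\|^2\quad\text{for small }|t|.\tag{7}$$

It follows that $u$ is concave. Otherwise, the difference between $u$ and one of its chords has a negative minimum between the end points of that chord. Let $y$ be the leftmost minimum point. Then (7) forces $b'$ to be the slope of the chord and the difference to be constant near $y$. This contradicts the choice of $y$.

By [4, Theorem 2.4], assumptions (C), (MF) and (CR) make $x_\alpha(\cdot)$ locally Lipschitz continuous. Hence, at almost every $y$, the function $x_\alpha$ is differentiable and the concave function $u$ has a second order Taylor expansion. At such points (7) gives $b'=u'(y)$ and $\alpha\|x_\alpha'(y)\|^2\le-u''(y)$. Since $u$ has a Lipschitz constant $C_2$ independent of $\alpha$,

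$$\alpha\int_0^1\|x_\alpha'\|^2\,dy\le-\int_0^1u''\,dy\le2C_2.$$

The bound for $\ell(x_\alpha)=\int_0^1\|x'_\alpha\|\,dy$ follows from the Cauchy–Schwarz inequality. □

For the problem $\min_x\{xy:-1\le x\le1\}$ of [4, Example 2.2], the integral in Theorem 3.1 equals $1/(2\alpha)$ if $\alpha\le1/2$. The exponent in the length estimate is optimal, too.

**Example 3.3.** Let $r\ge1$ be an integer. Put $b(y)=y^{2r+3}\cos(\pi y^{-r})$ for $y>0$ and $b(y)=0$ otherwise. Then $b\in C^2$, and

$$\min_x\{-b(y)x:\ -1\le x\le1\}$$

satisfies (C), (MF) and (CR). At $y=j^{-1/r}$, $j=1,2,\dots$, every $x\in S_\beta(y)$ satisfies $(-1)^jx\ge1-\beta j^{(2r+3)/r}$. Hence

$$N(\beta)\ge\lfloor(2\beta)^{-r/(2r+3)}\rfloor.$$

As $r$ is arbitrary, (5) shows that no exponent below $1/2$ is valid for all problems covered by Theorem 3.1. □

## 4. A lower bound without the constant rank condition

**Theorem 4.1.** *Let $k\ge2$ be an integer and $\varepsilon\in(0,1)$. There is a problem (1) with $f,g_i\in C^k(\mathbb R^n\times\mathbb R,\mathbb R)$ and $n,p\le\exp(O(k/\varepsilon))$ such that*

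1. *(C) and (MF) hold, and $f(\cdot,y)$ is strongly convex for each $y\in(0,1]$;*
2. *for some $c>0$ and all sufficiently small $\beta>0$, we have $N(\beta)\ge c\beta^{-1+\varepsilon}$.*

*In particular, for small $\beta$, every selection $x(y)\in S_\beta(y)$ has length at least $c\beta^{-1+\varepsilon}-1$. Also, $\ell(x_\alpha)\ge c'\alpha^{-1+\varepsilon}$ for some $c'>0$ and all small $\alpha$.*

The proof has three parts. First, the order of $M$ numbers is represented by scalar products in a dimension independent of $M$, with a margin that decreases only like a small power of $M$. Second, $H$ copies of this representation produce $M^H$ oscillations in a problem which can be smoothed at a cost of only $M^{2k}$. Third, such problems are placed on disjoint parameter intervals for $M\to\infty$.

The first lemma reuses the same coordinates on all scales, as in Assouad's embedding theorem [2]. The correction term $\zeta_a$ is the area coordinate of the Heisenberg group. Its use was suggested by the vertical curves of Hausdorff dimension greater than two in [1]. No result of these papers is needed.

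**Lemma 4.2.** *Let $B\ge2$ and $\nu\ge1$ be integers, and $M=B^\nu$. There are vectors $c_a,v_a\in\mathbb R^{B+2}$, $a=0,\dots,M-1$, with $\|c_a\|_1\le1$, $\|v_a\|_\infty\le1$ and*

$$c_a^Tv_a=0,\qquad\operatorname{sign}(a-b)\,c_a^Tv_b\ge100^{-\nu}\quad\text{for }a\ne b.$$

**Proof:** Let $a_0,\dots,a_{\nu-1}$ be the digits of $a$ in base $B$, with $a_0$ the leading one. Let $e_0,\dots,e_{B-1}$ be the unit vectors of $\mathbb R^B$, and let $E$ be the skew-symmetric matrix with entries $E(i,i')=\operatorname{sign}(i-i')$. Put

$$U_a=\sum_l10^{-l}e_{a_l},\qquad\zeta_a=\sum_{l<m}10^{-l-m}E(a_l,a_m),\qquad\Omega(a,b)=U_a^TEU_b+\zeta_a-\zeta_b.$$

Expanding gives

$$\Omega(a,b)=\sum_l100^{-l}E(a_l,b_l)+\sum_{l<m}10^{-l-m}\big[E(a_l,b_m)-E(b_l,b_m)+E(a_m,b_l)+E(a_l,a_m)\big].$$

Every term with $a_l=b_l$ vanishes. In particular $\Omega(a,a)=0$.

For $a\ne b$, let $r$ be the first index with $a_r\ne b_r$. The term $l=r$ of the first sum is $100^{-r}\operatorname{sign}(a-b)$. The absolute values of all other terms add up to at most

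$$100^{-r}\Big(\frac1{99}+4\cdot\frac19\cdot\frac{100}{99}\Big)=\frac{409}{891}\,100^{-r}<\frac12\,100^{-r}.$$

Since $r\le\nu-1$, we get $\operatorname{sign}(a-b)\,\Omega(a,b)\ge50\cdot100^{-\nu}$. Finally, $\|U_a\|_1\le10/9$, $\|EU_a\|_\infty\le10/9$ and $|\zeta_a|\le1/8$. So the vectors

$$c_a=\tfrac13(U_a,\zeta_a,-1),\qquad v_b=\tfrac12(EU_b,1,\zeta_b),$$

which satisfy $c_a^Tv_b=\Omega(a,b)/6$, have the stated properties. □

**Lemma 4.3.** *Fix an integer $H\ge1$, and put $B=100^{H+1}$, $p'=2H(B+2)$, $n'=p'+1$. There is $c_0>0$ such that the following holds for every $\nu\ge1$, with $M=B^\nu$ and $h=c_0M^{-H-1}$. There exist points $0\le t_1<\dots<t_{M^H}\le1$ and functions $Q_1,\dots,Q_{p'}\in C^\infty(\mathbb R^{n'}\times\mathbb R,\mathbb R)$, convex in their first argument $\omega$, such that*

1. *$\max_iQ_i(\omega,t_j)\ge h(1-(-1)^j\omega_1)$ for all $\omega$ and $j$;*
2. *for each $j$ and each $\xi\in[-1,1]$, equality holds at some $\omega\in[-1,1]^{n'}$ with $\omega_1=\xi$;*
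3. *for each $k$ and each bounded set, the partial derivatives of the $Q_i$ of orders $0,\dots,k$ are bounded on that set by $CM^{2k}$, where $C$ does not depend on $\nu$.*

**Proof:** Take the vectors of Lemma 4.2 and put

$$\eta=100^{-\nu},\qquad T=\frac1{2M},\qquad\mu=\frac\eta{4H},\qquad h=\frac{\mu^{H+1}T^H}4,\qquad\delta=\frac{\mu^{H+1}T}{10}.$$

Since $\eta^{H+1}=1/M$, we have $h=c_0M^{-H-1}$ and $\delta=c_1M^{-2}$, where $c_0,c_1>0$ depend on $H$ only.

*Step 1: The parameter values.* We index them by $j=(j_1,\dots,j_H)\in\{0,\dots,M-1\}^H$. Put

$$\tau_j^l=\sum_{m=l}^Hj_mT^m,\qquad t_j=\tau^1_j.$$

Summing the geometric series gives $0\le\tau_j^l\le T^{l-1}/2$. Consequently,

$$\operatorname{sign}(j_l-j'_l)\,(\tau_j^l-\tau_{j'}^l)\ge T^l/2\qquad\text{if }j_l\ne j'_l.\tag{8}$$

For $j\ne j'$, let $r$ be the first position at which they differ, and put $\Delta=|t_j-t_{j'}|$. Then

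$$T^r/2\le\Delta\le T^{r-1}/2,\qquad\tau_j^l-\tau_{j'}^l=t_j-t_{j'}\ \ (l\le r),\qquad|\tau_j^l-\tau_{j'}^l|\le\Delta\ \ (l>r).\tag{9}$$

In particular, the $M^H$ points $t_j$ are distinct. Give them the signs $\sigma_j=-1,+1,-1,\dots$ in increasing order. After renumbering, these are the signs $(-1)^j$ of the assertion.

*Step 2: Piecewise affine functions.* Write $\omega=(\xi,u^1,\dots,u^H,z^1,\dots,z^H)$ with $\xi\in\mathbb R$ and $u^l,z^l\in\mathbb R^{B+2}$. Define

$$R_j^l(\omega,t)=(t-t_j+\tau_j^l)\,u^l-T^{l-1}z^l,$$

$$A_j(\omega)=h(1-\sigma_j\xi)-\frac1H\sum_{l=1}^H\mu^l\,c_{j_l}^TR_j^l(\omega,t_j).$$

Here $\mu^l$ and $T^{l-1}$ are powers. Let $i$ run through the $p'$ pairs $(l,e)$ in which $1\le l\le H$ and $e$ is a coordinate unit vector of $\mathbb R^{B+2}$ or its negative. Put

$$P_{i,j}(\omega,t)=A_j(\omega)+\mu^le^TR_j^l(\omega,t),\qquad P_i=\max_jP_{i,j}.$$

Each $P_{i,j}$ is affine in $\omega$. Its only term containing $t$ is $\mu^lt\,e^Tu^l$, which is the same for all $j$. Since $\|c_a\|_1\le1$,

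$$\max_iP_i(\omega,t_j)\ge A_j(\omega)+\max_l\mu^l\|R_j^l(\omega,t_j)\|_\infty\ge h(1-\sigma_j\xi).\tag{10}$$

*Step 3: Points at which one piece dominates.* Fix $\xi\in[-1,1]$. Let $\omega^j\in[-1,1]^{n'}$ have the components

$$\xi,\qquad u^l=v_{j_l},\qquad z^l=T^{1-l}\tau_j^l\,v_{j_l}.$$

Then

$$R_j^l(\omega^{j'},t)=(t-t_j+\tau_j^l-\tau_{j'}^l)\,v_{j'_l}.\tag{11}$$

In particular,

$$P_{i,j'}(\omega^{j'},t_{j'})=h(1-\sigma_{j'}\xi)\ge0\qquad\forall i.\tag{12}$$

Let $j\ne j'$, with $r$ and $\Delta$ as in Step 1. By (11),

$$A_j(\omega^{j'})=h(1-\sigma_j\xi)-\frac1H\sum_l\mu^l(\tau_j^l-\tau_{j'}^l)\,c_{j_l}^Tv_{j'_l}.$$

By (8) and Lemma 4.2, all terms of the sum are nonnegative, and the term $l=r$ is at least $\mu^r\eta\Delta$. Hence $A_j(\omega^{j'})\le2h-4\mu^{r+1}\Delta$.

By (9) and (11), the vector $R_j^l(\omega^{j'},t_{j'})$ vanishes for $l\le r$. For $l>r$ its maximum norm is at most $2\Delta$. Therefore, for every $i$,

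$$P_{i,j}(\omega^{j'},t_{j'})\le2h-2\mu^{r+1}\Delta\le2h-\mu^{H+1}T^r\le-\tfrac12\mu^{H+1}T^r.\tag{13}$$

*Step 4: The piece dominates on a cube of radius $\delta$.* The difference $P_{i,j}-P_{i,j'}$ is affine in $\omega$ and independent of $t$. We bound its Lipschitz constant with respect to the maximum norm term by term.

- The terms with $\xi$ contribute at most $2h\le T^{r-1}$.
- By (9), the function $\mu^le^T(R_j^l-R_{j'}^l)$ contributes at most $2\Delta\le T^{r-1}$.
- The remaining part is, up to sign, the mean over $l$ of
$$\mu^l\big[c_{j_l}^T(\tau_j^lu^l-T^{l-1}z^l)-c_{j'_l}^T(\tau_{j'}^lu^l-T^{l-1}z^l)\big].$$
For $l<r$ we have $j_l=j'_l$, so the bracket has Lipschitz constant at most $\Delta\le T^{r-1}$. For $l\ge r$ its constant is at most $3T^{l-1}\le3T^{r-1}$.

The total is at most $5T^{r-1}$. Since $5T^{r-1}\delta=\frac12\mu^{H+1}T^r$, relations (12) and (13) imply

$$P_i(\omega,t)=P_{i,j'}(\omega,t)\qquad\text{whenever }\|\omega-\omega^{j'}\|_\infty\le\delta.\tag{14}$$

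*Step 5: Smoothing.* Fix an even $C^\infty$ probability density supported in $[-1,1]^{n'}$, and scale it to $[-\delta,\delta]^{n'}$. Let $Q_i(\cdot,t)$ be the convolution of $P_i(\cdot,t)$ with the scaled density. Then $Q_i$ is smooth and convex in $\omega$.

Jensen's inequality gives $Q_i\ge P_i$, so assertion 1 follows from (10). The convolution preserves affine functions, so assertion 2 follows from (12) and (14).

Finally, $P_i(\omega,t)=\mu^lt\,e^Tu^l+P_i(\omega,0)$. Here $P_i(0,0)=h\le1$, and $P_i(\cdot,0)$ has Lipschitz constant at most $4$ in the maximum norm. The derivatives of order $m\ge1$ of its convolution are therefore $O(\delta^{1-m})$, and its values are uniformly bounded on bounded sets. As $\delta=c_1M^{-2}$, this proves assertion 3. □

Local smoothing of maxima of affine functions is a familiar device in lower complexity bounds, cf. [7]. The decisive point here is Step 4. The gaps (13) between the pieces can be of order $M^{-H-1}$, yet the smoothing radius is of order $M^{-2}$ for every $H$.

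**Proof of Theorem 4.1:** Take $H=\lceil(2k+2)/\varepsilon\rceil$ and $H'=H+2k+2$, so that $H/H'\ge1-\varepsilon$. For $\nu\ge1$, let $M_\nu=B^\nu$ and let $Q_i^\nu$ be the functions of Lemma 4.3.

Let $\theta_\nu$ be the increasing affine map of $[1/(\nu+1),1/\nu]$ onto $[-1,2]$. Choose a $C^\infty$ function $\chi\ge0$ with support in $(-1,2)$ and $\chi=1$ on $[0,1]$. Put

$$\Gamma_i(\omega,y)=\sum_{\nu=1}^\infty M_\nu^{-2k-1}\,\chi(\theta_\nu(y))\,Q_i^\nu(\omega,\theta_\nu(y)).$$

The terms have disjoint supports. For bounded $\omega$, the derivatives of orders $0,\dots,k$ of the $\nu$th term are $O(\nu^{2k}/M_\nu)$, which is summable. Hence $\Gamma_i\in C^k$. Each $\Gamma_i(\cdot,y)$ is convex.

Let $\kappa(y)=\exp(-1/y^2)$ with $\kappa(0)=0$. The lower level problem has the variables $x=(\omega,s)\in\mathbb R^{n'}\times\mathbb R$ and reads

$$\min_x\big\{s+\kappa(y)\|x\|^2:\ \Gamma_i(\omega,y)-s\le0,\ i=1,\dots,p',\ \ \|x\|^2-R^2\le0\big\}.\tag{15}$$

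Here $R^2\ge n'$ and $R>s_0:=1+\max_{i,\,y\in Y}|\Gamma_i(0,y)|$. The point $(0,s_0)$ is strictly feasible for all $y\in Y$. Thus assertion 1 holds. The numbers $n=n'+1$ and $p=p'+1$ are of the stated size.

Consider one of the $M_\nu^H$ points $y=\theta_\nu^{-1}(t_j)$, and put $h_\nu=c_0M_\nu^{-H'}$. Assertion 2 of Lemma 4.3 with $\xi=(-1)^j$ provides a feasible point with $s=0$. Hence $\varphi(y)\le R^2\exp(-\nu^2)$. For any $x\in S_\beta(y)$, assertion 1 of the lemma now gives

$$h_\nu\big(1-(-1)^jx_1\big)\le\max_i\Gamma_i(\omega,y)\le s+\beta\le\varphi(y)+2\beta\le R^2\exp(-\nu^2)+2\beta.$$

For all large $\nu$ we have $R^2\exp(-\nu^2)\le h_\nu/4$. If also $\beta\le h_\nu/8$, it follows that $(-1)^jx_1\ge1/2$, and so $N(\beta)\ge M_\nu^H$.

Given a small $\beta>0$, take the largest $\nu$ with $\beta\le h_\nu/8$. Then $BM_\nu>(c_0/(8\beta))^{1/H'}$, and therefore

$$N(\beta)\ge B^{-H}\big(c_0/(8\beta)\big)^{H/H'}\ge c\,\beta^{-1+\varepsilon}.$$

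The statements on the length follow from Definition 2.2 and (5). □

**Remark 4.4.** The full row rank assumption (NE) of [4] does not exclude this behavior. Add one upper level variable to the right-hand side of each constraint in (15), and restrict these variables to a small box around zero. Then (C) and (MF) persist. For $\alpha>0$, the matrix in (NE) contains a block triangular square submatrix which uses all of its rows. The diagonal blocks are the positive definite Hessian of the regularized Lagrangean and a negative unit matrix. So (NE) holds, and the lower bound remains valid on the segment where the new variables vanish.

## 5. Consequences and limits of the construction

**Corollary 5.1.**

1. *Under (C), (MF) and (CR), we have $\int_0^1G_\alpha'(y)^2\,dy=O(\alpha^{-1})$ and $\ell(G_\alpha)=O(\alpha^{-1/2})$.*
2. *For the problem of Theorem 4.1 and $F(x,y)=x_1$, there is $c>0$ with the following property for all small $\alpha$. The function $G_\alpha$ has at least $c\alpha^{-1+\varepsilon}$ local minimizers with values at most $-1/2$, any two of which are separated by a point with value at least $1/2$.*

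**Proof:** The first assertion follows from Theorem 3.1 and the chain rule. For the second, take the points of Definition 2.2 with $\beta=R^2\alpha$. Minimize the continuous function $G_\alpha$ between each two successive points with sign $+1$. □

Thus, under (CR), the derivatives supplied to a bundle algorithm are $O(\alpha^{-1/2})$ in the quadratic mean over $Y$, even if the Lipschitz constant is of order $\alpha^{-1}$. Without (CR), the number of valleys of depth one can be almost the square of the number permitted by the first assertion.

The two cases also differ in the unregularized optimal value function.

**Corollary 5.2.** *Under (C), (MF) and (CR), the function $\varphi$ is a difference of two Lipschitz continuous convex functions on $Y$. For each finite $k\ge2$, this fails for some problem with $C^k$ data satisfying (C) and (MF).*

**Proof:** Let $\alpha\searrow0$ in the proof of Theorem 3.1. It follows that $\varphi(y)-\rho W(y)-(C_1+C_0^2)y^2$ is concave and Lipschitz continuous. This proves the first assertion.

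For the second, substitute $\omega_1=1$ in (15), delete the term with $\kappa$, and take $R$ sufficiently large. By Lemma 4.3, the optimal value then alternates between $2h_\nu$ and $0$ at $N=M_\nu^H$ points of $Y$. The slopes of the successive chords alternate in sign. By the Cauchy–Schwarz inequality, their absolute values sum to at least $2h_\nu(N-1)^2$. This tends to infinity because $2H>H'$. For a difference of Lipschitz continuous convex functions, however, the total variation of the successive chord slopes is bounded. □

Theorem 4.1 covers each finite degree of smoothness, but its second assertion cannot be obtained with $C^\infty$ data. We show this by polynomial approximation, following an idea of Yomdin [18].

**Proposition 5.3.** *Let (C) and (MF) hold, and let the data of (1) be of class $C^k$, $k\ge2$. Then $N(\beta)=O(\beta^{-a/k})$, where $a$ depends only on $n$ and $p$. In particular, for $C^\infty$ data, $N(\beta)=O(\beta^{-\varepsilon})$ for every $\varepsilon>0$.*

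**Proof:** Let $X$ be a compact box containing $\mathcal B$, and put $\hat\Phi=f+(\rho+1)\max\{0,g_1,\dots,g_p\}$. By Section 2,

$$\min_{x\in X}\hat\Phi(x,y)=\varphi(y),\qquad\hat\Phi\ge f,\qquad\hat\Phi\ge\varphi+\max\{0,g_1,\dots,g_p\}.$$

Thus $\hat\Phi(x,y)\le\varphi(y)+\beta$ implies $x\in S_\beta(y)$.

By Jackson's theorem [17, Chapter 5], a $C^k$ function on a box can be approximated by polynomials of degree $D$ with uniform error $O(D^{-k})$. Replace $f$ and the $g_i$ by such polynomials with $D=O(\beta^{-1/k})$, so that the resulting function $\tilde\Phi$ satisfies $|\tilde\Phi-\hat\Phi|\le\beta/2$ on $X\times Y$. All minimizers of $\tilde\Phi(\cdot,y)$ on $X$ then belong to $S_\beta(y)$.

Let $Y^+$ be the set of $y\in Y$ for which one of these minimizers has $x_1>0$. It is defined by a first order formula with polynomials of degree at most $D$. The numbers of variables and polynomials depend only on $n$ and $p$. When these numbers are fixed, quantifier elimination yields a description by polynomially many polynomials of polynomially bounded degree in $D$ [3, Chapter 14]. Hence $Y^+$ has $O(D^a)$ connected components, with $a=a(n,p)$.

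The points of Definition 2.2 lie alternately inside and outside $Y^+$. Therefore $N(\beta)=O(D^a)$. □

In particular, for fixed $\varepsilon$, the size $n+p$ of any problem as in Theorem 4.1 must tend to infinity with $k$.

## 6. Conclusions

The constant rank condition enters the approach of [4] as a means of obtaining Lipschitz continuity for fixed $\alpha$. We have shown that it also governs the behavior for $\alpha\searrow0$. Among one-parametric problems with $C^2$ data satisfying (C) and (MF), of all finite sizes, the worst-case growth exponent of $\ell(x_\alpha)$ is $1/2$ with (CR) and $1$ without it.

Both lower bounds hold for all selections of approximate solutions. They therefore also apply to regularization by the upper level objective [5], and to barrier or penalty methods of the same accuracy. They describe the function which is to be minimized, and are not iteration bounds for a particular algorithm.

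Two questions remain open. Our examples have dimension exponential in $k/\varepsilon$, and we do not know the exact exponent for prescribed $n$ and $p$. We also do not know whether the exponent $1/2$ under (CR) remains optimal for $C^k$ data with $k>2$.
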